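\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}
\title{Distributed Scheduling and Admission Control\\with Tight Worst-Case Bounds on Service Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study worst-case, per-link bandwidth guarantees in single-hop wireless networks. The requested rates and the known channel success probabilities may change arbitrarily, provided that each slot's request lies in $(1-\delta)$ times that slot's capacity region. We give weights for the max-weight scheduler under which the scheduled service of a link with $\Delta$ conflicts is never more than $(\Delta\ln2)/\delta$ behind its cumulative request, whatever the size of the network. For $\Delta\ge11$ and $\delta\le1/200$, no online scheduler improves this worst case by more than a constant factor, even on bipartite conflict graphs. Over any given horizon, a deterministic distributed algorithm achieves the same bound plus one packet, if message size and local computation are unrestricted. For fixed channel statistics, this yields an admission test that accepts every rate vector in $(1-\epsilon)$ times the capacity region and none outside the region. For fixed degree, $\epsilon$ and minimum rate, the test takes polylogarithmically many rounds and returns a TDMA frame of constant length.
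\end{abstract}

\section{Introduction}

A call that has been promised a certain bandwidth needs it soon, and needs it at its own link. A guarantee on long-run rates, or on the backlog summed over the network, says little about how far behind that call can fall. Admission control therefore needs a guarantee that holds at every link and at every time, and that does not weaken as distant links join the network.

Jaramillo and Ying \cite{JY} asked whether a new flow can be tested in a distributed way, without knowing the capacity region and without harming the flows in service. They proposed to let the max-weight scheduler run the test, and to steer it through the utility functions. Their guarantees are long-run averages with constants that grow with the number of links, and their scheduler solves a network-wide optimization in every slot.

We keep the idea of letting the scheduler run the test, and we determine the order of the best guarantee that any scheduler can give. The quantity of interest is the \emph{lag} of a link, which is its cumulative request minus its cumulative scheduled service. Our results for a network of $n$ links are the following.
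\begin{enumerate}
\item If each slot's request lies in $(1-\delta)$ times the current capacity region, a deterministic online scheduler keeps the lag of link $l$ at most $\Lambda_l/\delta$ (Theorem~\ref{upper}). Here $\Lambda_l$ measures the interference around $l$. On a conflict graph we can take $\Lambda_l=\deg(l)\ln2$.
\item This bound is optimal in order when channels and requests may react to past decisions (Theorem~\ref{lower}). On conflict graphs of maximum degree $\Delta$, the best worst-case lag is
\[
\Theta\big(\min\{\Delta,\log n\}/\delta\big)
\]
for $\Delta\ge11$, $n\ge4$ and $\delta\le1/200$.
\item No central scheduler is needed. With unrestricted messages and local computation, and for a fixed degree, slack and horizon, $\operatorname{polylog}n$ deterministic rounds per slot give lag at most $\Lambda_l/\delta+1$ (Theorem~\ref{distributed}).
\item For fixed channel statistics and rates of at least $\bar x$, we obtain a distributed admission test that loses at most a fraction $\epsilon$ of the capacity region and takes no service from admitted flows (Theorem~\ref{admission}). It returns a frame of $O(\Delta/(\epsilon^2\bar x))$ slots.
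\end{enumerate}

\section{Related Work}

Max-weight scheduling is due to Tassiulas and Ephremides \cite{TE}. Bounds on mean delay that do not grow with the network are given in \cite{LJM,SS} under assumptions on the topology or the load. Admission tests that use a fixed number of hops, and the capacity they lose, are studied in \cite{Gan}. Lag behind a fluid reference is the usual measure in fair queueing \cite{PG,LBS}, and adversarial channels at one base station are treated in \cite{AZ}.

We do not use the utility design of \cite{JY}, because its priority condition is insufficient on general conflict graphs. Take a wheel with five rim links and reliable channels, where the hub and four rim links each have rate $1/3$. No rate is left for the fifth rim link, but it can get $1/3$ if the hub gives up $1/6$. In the notation of \cite[Theorem~1]{JY}, this trade raises the utility whenever $u_n>u/2$, although that theorem only requires $u_n<u$.

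For general interference, exponential weights \cite{FS,Young} give lag $(\ln n)/\delta$. This is the special case of our scheduler with a single group. Our analysis follows the regularized-leader method \cite{Sha}, with a sum of local entropies as the regularizer, and our weights are computed by an iteration of Blahut--Arimoto type \cite{Bla}. One stage of our lower bound is the orthogonal-move strategy from vector balancing games \cite{Spe}. We nest many such stages at a constant cost in degree for each.

A frame with equal rates is a fractional coloring. Bousquet, Esperet and Pirot \cite{BEP} study distributed fractional colorings with outputs of bounded size, and obtain them for total weight near $\Delta$ and for special graph classes. Balliu, Kuhn and Olivetti \cite{BKO} come within a factor $1+\epsilon$ of the optimum on every graph, with a number of colors that grows with $n$. Corollary~\ref{coloring} has both properties on all graphs of bounded degree.

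Our distributed search adapts an idea of Balliu et al.\ \cite{Pot}: optimize inside clusters in successive phases, and demand a larger gain in each phase. We need a weighted version that is stable against changes of any size, in the sense of Ekeland \cite{Eke}, and we prove it in full.

\section{System Model}

There are $n\ge2$ links, and time is slotted. Interference is described by a family of nonempty sets of links, called \emph{groups}. Each link belongs to exactly $r\ge2$ groups. This can always be arranged by adding groups of size one, with repetitions allowed. Define
\[
\Lambda_l=\sum_{K\ni l}\ln|K|,\qquad \Lambda=\max_l\Lambda_l .
\]

In each slot, every group $K$ takes a state $\sigma_K$ from a finite set. We call $\sigma=(\sigma_K)$ a \emph{schedule}. In slot $t$, link $l$ receives service $\mu_l(t,\sigma)\in[0,1]$, which depends on $\sigma$ only through the groups that contain $l$.

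The main example is a conflict graph in which every conflicting pair lies in some group. Let $\sigma_K$ be a conflict-free subset of $K$, and let $l$ transmit if $l\in\sigma_K$ for all $K\ni l$. The possible sets of transmitting links are then exactly the independent sets. The service of $l$ is its success probability $\bar c_l(t)$ if it transmits, and zero otherwise. With constant $\bar c_l$, this is the model of \cite{JY}. Service thus counts expected deliveries, and our schedulers never read the outcome of a transmission.

The groups can be chosen to suit the network.
\begin{enumerate}
\item One group per conflicting pair gives $\Lambda_l=\deg(l)\ln2$ and $r=\max\{\Delta,2\}$.
\item If each link uses at most $r$ resources, each shared by at most $d$ links, one group per resource gives $\Lambda\le r\ln d$. Primary interference has $r=2$.
\item If the conflict graph has an orientation with out-degree at most $k$, grouping each link with its in-neighbors gives $\Lambda\le(k+1)\ln(\Delta+1)$. Planar graphs allow $k=3$.
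\item One group containing all links gives $\Lambda=\ln n$.
\end{enumerate}

\begin{definition}
The capacity region $\C(t)$ is the set of vectors $y\ge0$ such that $y\le E[\mu(t,\sigma')]$ for some random schedule $\sigma'$. \fin
\end{definition}

Link $l$ requests $x_l(t)\ge0$ in slot $t$. If the schedules used are $\sigma(1),\sigma(2),\ldots$, its lag is
\[
q_l(t)=\sum_{\tau=1}^t\big[x_l(\tau)-\mu_l(\tau,\sigma(\tau))\big].
\]
An \emph{online} scheduler knows the requests and service functions of the current and past slots only.

For distributed algorithms we use the LOCAL model. Two links are neighbors if they share a group. In one round, each link sends a message of any size to each neighbor and does any local computation. These control messages do not occupy data slots. A link knows a distinct identifier of $O(\log n)$ bits, its groups, its request, its service function, and the parameters $n$, $r$ and $\Lambda$.

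\section{Optimization Framework}

For a vector $v$, write $v(K)=\sum_{l\in K}v_l$. For a probability vector $\nu$ on the links, let
\[
H(\nu)=\sum_K\sum_{l\in K}\nu_l\ln\frac{\nu(K)}{\nu_l},
\]
where terms with $\nu_l=0$ are zero. For $z\in\mathbb R^n$, our Lyapunov function is
\begin{equation}\label{phi}
\Phi(z)=\max_\nu\,[z\cdot\nu+H(\nu)].
\end{equation}
A point mass has $H=0$, and every $\nu$ satisfies $H(\nu)\le\sum_K\nu(K)\ln|K|=\sum_l\nu_l\Lambda_l$. Therefore
\begin{equation}\label{facts}
\max_l z_l\le\Phi(z),\qquad \Phi(-\Lambda_1,\ldots,-\Lambda_n)\le0 .
\end{equation}

\begin{definition}
A strictly positive vector $w$ is an \emph{$\alpha$-weight} for $z$ if, for every link $l$,
\begin{equation}\label{weight}
z_l+\sum_{K\ni l}\ln\frac{w(K)}{w_l}\le\Phi(z)+\alpha .
\end{equation}
\fin
\end{definition}

Fix a slot and omit $t$. Given $w$, put
\[
W(\sigma)=\sum_lw_l\mu_l(\sigma),\qquad
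|\sigma-\sigma'|_w=\sum_{K:\,\sigma_K\ne\sigma'_K}w(K).
\]

\begin{definition}
A schedule $\sigma$ is \emph{$\gamma$-stable} for $w$ if, for every schedule $\sigma'$,
\begin{equation}\label{stable}
W(\sigma')\le W(\sigma)+\gamma|\sigma-\sigma'|_w .
\end{equation}
\fin
\end{definition}

The $0$-stable schedules are the max-weight schedules. A schedule with nearly maximum total weight could neglect a small part of the network entirely. Condition \eqref{stable} prevents this, since the error it allows is proportional to the weight of the part that is changed.

\section{The Admission Control Problem}

We first describe the scheduler and bound its lag. We then implement it by local messages and turn it into an admission test.

\subsection{Scheduler and Weight Allocator}

Fix $\delta\in(0,1)$ and tolerances $\alpha,\gamma\ge0$. Link $l$ keeps the counter
\[
z_l(t)=\delta q_l(t)-\Lambda_l .
\]
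In slot $t$, the scheduler takes an $\alpha$-weight $w$ for $z(t-1)$, and uses a schedule that is $\gamma$-stable for $w$. The next two lemmas show how both steps can be carried out.

\begin{lemma}\label{weights}
Every $z$ has a $0$-weight. Moreover, let $J\ge1$, $u^0_l=1$, and
\begin{equation}\label{iter}
u_l^{j+1}=\Big(e^{z_l}\prod_{K\ni l}u^j(K)\Big)^{1/r},\quad
w_l=\prod_{j=0}^{J-1}(u_l^j)^{1/J}.
\end{equation}
Then $w$ is an $\alpha$-weight for $z$ with $\alpha=(r\ln n)/J$, and $|\ln w_l|\le J(\|z\|_\infty+\ln n)$. \fin
\end{lemma}

The proof is in Appendix~\ref{appA}. Each step of \eqref{iter} takes one round.

\begin{lemma}\label{search}
Let $0<\gamma\le1$, and suppose that the links know a bound $\kappa\ge\max_lw_l/\min_lw_l$. A $\gamma$-stable schedule can be computed deterministically in
$O\big(\gamma^{-1}\ln(rn\kappa)\operatorname{polylog}(rn)\big)$ rounds. \fin
\end{lemma}

The proof is in Appendix~\ref{appB}.

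\subsection{Convergence Analysis}

\begin{lemma}\label{drift}
Let $w$ be an $\alpha$-weight for $z$, let $\sigma$ be $\gamma$-stable for $w$, and let $x\in(1-\delta)\C$. Then
\[
\Phi\big(z+\delta(x-\mu(\sigma))\big)\le\Phi(z)+\alpha+\delta\gamma r .
\]
\fin
\end{lemma}

Appendix~\ref{appC} has the proof. Its main point is that a schedule that is good for $w$ is also good for any weights whose ratio to $w$ varies little within groups. A ratio that varies much within groups is penalized by $H$.

\begin{theorem}\label{upper}
If $x(\tau)\in(1-\delta)\C(\tau)$ for all $\tau\le t$, then every link satisfies
\[
q_l(t)\le\frac{\Lambda_l}{\delta}+t\Big(\frac\alpha\delta+\gamma r\Big).
\]
In particular, $\alpha=\gamma=0$ gives $q_l(t)\le\Lambda_l/\delta$. \fin
\end{theorem}
\begin{IEEEproof}
By \eqref{facts}, $\Phi(z(0))\le0$. Applying Lemma~\ref{drift} in each slot, and then \eqref{facts} again, gives
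\[
\delta q_l(t)-\Lambda_l\le\Phi(z(t))\le t(\alpha+\delta\gamma r).
\]
\end{IEEEproof}

The scheduler never tests membership in $\C(t)$. If a link sees its lag exceed the bound, it has a proof that some request lay outside $(1-\delta)\C(\tau)$.

\begin{theorem}\label{distributed}
Fix a horizon $T$. A deterministic online distributed algorithm, using $\operatorname{poly}(r,T,1/\delta,\log n)$ rounds per slot, guarantees
\[
q_l(t)\le\Lambda_l/\delta+1\quad\text{for all $l$ and all $t\le T$,}
\]
whenever $x(t)\in(1-\delta)\C(t)$ for all $t\le T$. It produces valid schedules in the same number of rounds for any requests in $[0,2]$. \fin
\end{theorem}
\begin{IEEEproof}
Use Lemma~\ref{weights} with $J=\lceil2Tr(\ln n)/\delta\rceil$ and Lemma~\ref{search} with $\gamma=1/(2rT)$. Then $\alpha/\delta+\gamma r\le1/T$, so Theorem~\ref{upper} gives the lag bound. For requests in $[0,2]$, we have $\|z(t)\|_\infty\le2T+r\ln n$. We may therefore fix $\ln\kappa=2J(2T+(r+1)\ln n)$ in advance, which gives the number of rounds.
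\end{IEEEproof}

Lag is counted from the start of a run. If the counters are reset every $T$ slots, the bound holds within every block, so early service is not credited against later blocks.

\subsection{Solution to the Admission Control Problem}

Now let the service functions be constant in time, with capacity region $\C$. Fix a minimum rate $\bar x\in(0,1]$ and an accuracy $\epsilon\in(0,1)$. Let $x$ contain the rates of the admitted flows and of the new flow, with each $x_l\in\{0\}\cup[\bar x,1]$. Put
\begin{equation}\label{frame}
\delta=\frac\epsilon2,\qquad T=\Big\lceil\frac{4\Lambda+2}{\epsilon^2\bar x}\Big\rceil .
\end{equation}

The test simulates the algorithm of Theorem~\ref{distributed} for $T$ slots, with constant request $(1+\delta)x$. Link $l$ \emph{objects} if its total service is less than $Tx_l$. The vector $x$ is accepted if no link objects, and the $T$ schedules then become the new frame.

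\begin{theorem}\label{admission}
The test takes $Q=\operatorname{poly}(r,1/\epsilon,1/\bar x,\log n)$ rounds to determine the frame and the objections. It has the following properties.
\begin{enumerate}
\item If $x$ is accepted, repeating the frame gives each link service at least $Tx_l$ in every $T$ consecutive slots. In particular, $x\in\C$.
\item Every $x\in(1-\epsilon)\C$ is accepted.
\item Suppose that the current frame came from an accepted test of a vector that differs from $x$ only at the new link. Then only links within $Q$ hops of the new link can object or change their slots. The decision is reached and distributed in $O(Q)$ rounds.
\end{enumerate}
\fin
\end{theorem}
\begin{IEEEproof}
The bound on $Q$ follows from Theorem~\ref{distributed} and $\Lambda\le r\ln n$. The first property follows from the definition of acceptance.

If $x\in(1-2\delta)\C$, then $(1+\delta)x\in(1-\delta)\C$. By Theorem~\ref{distributed}, link $l$ receives at least
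\[
Tx_l+\delta Tx_l-\Lambda/\delta-1 .
\]
By \eqref{frame}, this is at least $Tx_l$ when $x_l\ge\bar x$. A link with $x_l=0$ never objects. This proves the second property.

Finally, the output of a link in a deterministic $Q$-round algorithm depends only on the inputs within $Q$ hops. A link farther than that from the new link repeats its previous output, and so does not object. The new link can compute all the remaining outputs from the inputs within $2Q$ hops.
\end{IEEEproof}

The old frame stays in use during the test and is replaced only at a frame boundary. An admitted flow therefore receives its full $Tx_l$ in every frame before, during and after the test, whatever the decision.

The test also measures the available bandwidth.

\begin{corollary}
Suppose that the admitted rates $x^0$ lie in $(1-h)\C$, where $\epsilon\le h<1$. Let $\hat x$ be the largest rate that the new link can add to $x^0$ within $\C$. Every request in $[\bar x,(1-\epsilon/h)\hat x]$ is accepted, and every request above $\hat x$ is refused. \fin
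\end{corollary}
\begin{IEEEproof}
Let $e$ be the unit vector of the new link. Combine $x^0/(1-h)\in\C$ and $x^0+\hat xe\in\C$ with coefficients $\epsilon(1-h)/h$ and $1-\epsilon/h$, whose sum is $1-\epsilon$. This shows that $x^0+(1-\epsilon/h)\hat xe\in(1-\epsilon)\C$. Now apply Theorem~\ref{admission}.
\end{IEEEproof}

\begin{corollary}\label{coloring}
Let a graph have maximum degree $\Delta\ge1$, and let its vertices know a bound $f\le\Delta+1$ on its fractional chromatic number. In $\operatorname{poly}(\Delta,1/\epsilon,\log n)$ deterministic rounds, each vertex can choose at least $(1-\epsilon)T/f$ out of $T=O(f\Delta/\epsilon^2)$ colors, with adjacent vertices choosing disjoint sets. Here $0<\epsilon\le1/2$. \fin
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{admission} with one group per edge, $\bar c_l=1$, and $x_l=\bar x=(1-\epsilon)/f$.
\end{IEEEproof}

The dependence of the number of rounds on $n$ cannot be removed. Even for $f=2$ and any number of colors, $\Omega(\epsilon^{-1}\log n)$ rounds are needed on trees \cite[Theorem~20]{BKO}.

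\section{Limits of Online Scheduling}

It is natural to hope that the $\ln n$ of exponential weights can be replaced by $\ln\Delta$. We show that it cannot, and that Theorem~\ref{upper} has the right order.

\begin{theorem}\label{lower}
Let $k,b\ge1$ be integers and let $0<\delta\le1/200$. There is a bipartite conflict graph on $2^{kb+1}$ links, with $11k$ groups per link and $2^{b+1}$ links per group, that has the following property. Against any online scheduler, success probabilities and requests $x(t)\in(1-\delta)\C(t)$ can be chosen, as functions of past decisions, so that some link reaches lag
\[
\frac{kb}{4000\,\delta}
\]
within $kb/\delta^2$ slots. When $b=1$, the maximum degree is at most $11k$. \fin
\end{theorem}
\begin{IEEEproof}
For every $N\ge1$ there are permutations $\pi_1,\ldots,\pi_{11}$ of an $N$-element set such that, whenever $|A|,|B|\ge N/3$, some $\pi_s(A)$ meets $B$. Indeed, independent uniform permutations fail for a given pair with probability at most $(2/3)^{11N/3}$. There are at most $4^N$ pairs, and $4(2/3)^{11/3}<1$.

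\emph{The network.} A link consists of a string of $k$ blocks of $b$ bits, together with a side, even or odd. For each $i\le k$, write the string as $(g,p,a)$, where $p$ is block $i$. Fix permutations as above on the set of suffixes $a$. For each $s$, let
\[
(g,p,a,\text{even})\quad\text{conflict with}\quad(g,p',\pi_s(a),\text{odd})
\]
whenever $p<p'$ in lexicographic order. For each $(i,g,a,s)$, form one group from all the links displayed, with $p$ and $p'$ unrestricted. These groups contain all conflicting pairs and have the stated parameters. If $b=1$, a link has at most $11$ conflicts for each $i$.

\emph{The stages.} The adversary fixes the bits of the string one at a time. Let $S$ be the set of links that agree with the bits fixed so far. Split $S$ into $S_0$ and $S_1$ according to the next bit. Let $A_0$ be the even links of $S_0$, and let $A_1$ be the odd links of $S_1$. Both are independent sets.

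Suppose that fractions $f_0$ of $A_0$ and $f_1$ of $A_1$ transmit together. We claim that
\begin{equation}\label{fractions}
f_0+f_1\le1,\qquad \min\{f_0,f_1\}<1/3 .
\end{equation}
Consider the block containing the next bit. Its value $p$ in any link of $A_0$ is smaller than its value $p'$ in any link of $A_1$. Flipping the bit and applying $\pi_1$ to the suffix thus gives a perfect matching of conflicts between $A_0$ and $A_1$. This proves the first inequality. If both fractions were at least $1/3$, some $p$ and some $p'$ would each have at least a third of their suffixes transmitting. The choice of permutations would then give a conflict.

\emph{One stage.} Let $M=1/(200\delta)\ge1$, and let $m$ be the average lag over $S$ at the start of the stage. For $j=0,1$, define
\[
v_j=M+2\big(\text{current average lag over }S_j-m\big).
\]
The stage ends as soon as some $v_j\ge1.1M$, and the adversary then replaces $S$ by $S_j$. The average lag over the new $S$ is at least $m+M/20$.

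Initially $v_0+v_1=2M$. We show that, while the stage lasts,
\begin{equation}\label{invariant}
v_0,v_1>0,\qquad v_0^2+v_1^2\ge2M^2 .
\end{equation}
This holds at the start unless the stage ends at once. Since $v_0,v_1<1.1M$, it implies $v_0,v_1>0.88M$.

In the next slot, give the links of $A_j$ the success probability
\[
c_j=\frac{v_{1-j}}{1.1M}\in(0.8,1)
\]
and the request $\eta c_j$, where $\eta=(1-\delta)/2$. All other links get probability and request zero. Using $A_0$ and $A_1$ with probability $1/2$ each shows that the request lies in $(1-\delta)\C(t)$.

Since $A_j$ is half of $S_j$, the value $v_j$ changes by $c_j(\eta-f_j)\ge-0.51$, so it stays positive. The change in $v_0^2+v_1^2$ is
\[
\frac{2v_0v_1}{1.1M}(1-\delta-f_0-f_1)+\sum_{j=0}^1c_j^2(\eta-f_j)^2 .
\]
By \eqref{fractions}, this is at least
\[
-2.2M\delta+0.64(0.16)^2>0.005 .
\]
Hence \eqref{invariant} is preserved. As $v_0^2+v_1^2<2.42M^2$ during the stage, it lasts at most $84M^2+1\le\delta^{-2}$ slots.

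After $kb$ stages, the average lag over $S$ is at least $kbM/20=kb/(4000\delta)$.
\end{IEEEproof}

\begin{corollary}
Let $\delta\le1/200$, and allow the success probabilities and the requests $x(t)\in(1-\delta)\C(t)$ to depend on past decisions. The smallest lag that online scheduling can guarantee is
\begin{enumerate}
\item $\Theta(\min\{\Delta,\log n\}/\delta)$ over conflict graphs with at most $n\ge4$ links and degree at most $\Delta\ge11$;
\item $\Theta(r\log d/\delta)$ over networks with $r\ge11$ groups per link, each of size at most $d\ge4$.
\end{enumerate}
\fin
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{upper} gives the upper bounds. For the first lower bound, take $b=1$ and $k=\min\{\lfloor\Delta/11\rfloor,\lfloor\log_2n\rfloor-1\}$ in Theorem~\ref{lower}. For the second, take $k=\lfloor r/11\rfloor$ and $b=\lfloor\log_2d\rfloor-1$.
\end{IEEEproof}

Theorem~\ref{lower} uses channels that vary in time. It does not show that the frame length \eqref{frame} is optimal for fixed channels, and we leave that question open.

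\section{Conclusions}

We have determined, up to a constant factor, the worst-case lag of online scheduling under time-varying channels, for degree at least $11$ and slack at most $1/200$. It is linear in the conflict degree and inversely proportional to the slack, however large the network. A deterministic distributed algorithm attains it within one packet over a given horizon. For fixed channel statistics, the same algorithm decides admission up to a margin $\epsilon$, without disturbing admitted flows. Our implementation does not limit message size or local computation, and doing so is a natural next step.

\appendices

\section{Proof of Lemma \ref{weights}}\label{appA}

\emph{Exact weights.} Suppose first that the groups connect all the links, and let $w$ attain the maximum in \eqref{phi}. If $w$ has a zero entry, some group $K$ with $w(K)>0$ contains a link $l$ with $w_l=0$. Each group's term in $H$ is homogeneous of degree one and nondecreasing in every coordinate. Thus, with $e_l$ the unit vector of $l$,
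\[
H((1-\eta)w+\eta e_l)\ge(1-\eta)H(w)+\eta\ln\frac{(1-\eta)w(K)}{\eta}.
\]
For small $\eta>0$, this contradicts maximality. So $w$ is strictly positive.

The Lagrange condition now says that the left side of \eqref{weight} is the same for all $l$. Averaging with weights $w_l$ shows that its value is $\Phi(z)$. In general, apply this argument to each connected component, whose maximum is at most $\Phi(z)$.

\emph{The iteration.} Write \eqref{iter} as $u^{j+1}=F(u^j)$. We claim that
\begin{equation}\label{growth}
\|F(u)\|_1\le e^{\Phi(z)/r}\|u\|_1 .
\end{equation}
By homogeneity, assume $\|u\|_1=1$. Put $Z=\|F(u)\|_1$ and $\nu=F(u)/Z$. Then
\[
r\ln Z=z\cdot\nu+\sum_K\nu(K)\ln u(K)-r\sum_l\nu_l\ln\nu_l .
\]
Both $\sum_K\nu(K)$ and $\sum_Ku(K)$ equal $r$. By Gibbs' inequality, replacing $u(K)$ by $\nu(K)$ does not decrease the right side. After this replacement it equals $z\cdot\nu+H(\nu)$, which proves \eqref{growth}.

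It follows that $u^J_l\le ne^{J\Phi(z)/r}$. H\"older's inequality gives $w(K)\le\prod_{j<J}u^j(K)^{1/J}$, and so
\begin{align*}
e^{z_l}\prod_{K\ni l}w(K)&\le\prod_{j=1}^J(u_l^j)^{r/J}=w_l^r\,(u_l^J)^{r/J}\\
&\le w_l^r\,n^{r/J}e^{\Phi(z)} .
\end{align*}
This is \eqref{weight} with $\alpha=(r\ln n)/J$. Finally, each step of \eqref{iter} increases $\max_l|\ln u_l^j|$ by at most $\|z\|_\infty+\ln n$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{search}}\label{appB}

Let $\Gamma$ be the graph whose vertices are the groups, with two groups adjacent if they share a link. It has at most $rn$ vertices. A round on $\Gamma$ is simulated in a constant number of rounds among links. All distances below are in $\Gamma$.

We use the network decomposition theorem of Rozho\v{n} and Ghaffari \cite{RG}. A graph on at most $N$ vertices can be partitioned deterministically, in $\operatorname{polylog}N$ rounds, into $O(\log N)$ classes whose connected components have diameter $\operatorname{polylog}N$.

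Let $m=O(\log(rn))$ be this bound on the number of classes, and put $\theta=\gamma/(2m)$. Let $R$ be the least integer with
\[
2/R\le\theta,\qquad(1+\theta/2)^R>rn\kappa .
\]
Then $R=O(m\gamma^{-1}\ln(rn\kappa))$. For $0\le i\le m$, put
\[
\rho_i=(m-i)(2R+1),\qquad\gamma_i=2i\theta .
\]
Apply the decomposition to the $(2\rho_0+1)$-th power of $\Gamma$. This gives classes $V_1,\ldots,V_m$, each divided into pieces of diameter $\rho_0\operatorname{polylog}(rn)$. Different pieces of one class are at distance at least $2\rho_0+2$.

\emph{The algorithm.} Start from any schedule $\sigma^0$. In phase $i$, let $P_i$ be the set of groups within distance $\rho_{i-1}$ of $V_i$. Choose $\sigma^i$ to maximize
\begin{equation}\label{phase}
W(\sigma)-(\gamma_{i-1}+\theta)|\sigma-\sigma^{i-1}|_w
\end{equation}
among schedules that agree with $\sigma^{i-1}$ outside $P_i$. The neighborhoods of different pieces share no link. The maximization therefore separates, and each piece solves its part by collecting its neighborhood. The total number of rounds is $R\operatorname{polylog}(rn)$, as claimed.

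Call a schedule $\gamma$-stable \emph{on} a set of groups if \eqref{stable} holds for all changes confined to that set. We prove by induction that
\begin{quote}
$\sigma^i$ is $\gamma_i$-stable on the groups within distance $\rho_i$ of $V_1\cup\cdots\cup V_i$.
\end{quote}
This is vacuous for $i=0$, and for $i=m$ it is the lemma. Fix $i\ge1$, and let $h(K)$ be the distance from $K$ to $V_1\cup\cdots\cup V_{i-1}$, possibly infinite. By \eqref{phase} and the triangle inequality, $\sigma^i$ is $(\gamma_{i-1}+\theta)$-stable on $P_i$.

\emph{Splitting a change.} Given schedules $\tau$ and $\tau'$, let $e_j$ be the sum of $w(K)$ over the groups with $h(K)=j$ and $\tau_K\ne\tau'_K$. Let $\tau^{\rm in}$ follow $\tau'$ where $h\le j$ and follow $\tau$ elsewhere. Let $\tau^{\rm out}$ do the opposite. Then
\begin{equation}\label{split}
W(\tau')+W(\tau)-W(\tau^{\rm in})-W(\tau^{\rm out})\le2e_{j+1}.
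\end{equation}
Indeed, link $l$ contributes at most $2w_l$, and contributes zero unless it lies in changed groups on both sides. Those groups are adjacent, so one of them has $h=j+1$.

\emph{Earlier work is preserved.} Take $\tau=\sigma^{i-1}$ and $\tau'=\sigma^i$, and put $E_j=e_0+\cdots+e_j$. The schedule $\tau^{\rm out}$ is a candidate in \eqref{phase}, so
\[
W(\tau')-W(\tau^{\rm out})\ge(\gamma_{i-1}+\theta)E_j .
\]
For $j\le\rho_{i-1}$, the induction hypothesis gives
\[
W(\tau^{\rm in})-W(\tau)\le\gamma_{i-1}E_j .
\]
Together with \eqref{split}, these imply $E_{j+1}\ge(1+\theta/2)E_j$. If $E_{\rho_{i-1}-R}$ were positive, we would get
\[
E_{\rho_{i-1}}>rn\kappa\min_lw_l\ge\sum_Kw(K),
\]
which is impossible.

Thus $\sigma^i=\sigma^{i-1}$ wherever $h\le\rho_{i-1}-R$. A change confined to $h\le\rho_{i-1}-R-1=\rho_i+R$ then has the same effect on $W$ for both schedules. So $\sigma^i$ is $\gamma_{i-1}$-stable on $\{h\le\rho_i+R\}$.

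\emph{Combining the two regions.} Now take $\tau=\sigma^i$. Let $\tau'$ differ from it only within distance $\rho_i$ of $V_1\cup\cdots\cup V_i$. Choose $j\in\{\rho_i,\ldots,\rho_i+R-1\}$ with $e_{j+1}\le|\tau-\tau'|_w/R$. The inner change is confined to $\{h\le\rho_i+R\}$. The outer change has $h>\rho_i$, so it is confined to $P_i$. The two stability statements and \eqref{split} give
\[
W(\tau')-W(\tau)\le(\gamma_{i-1}+\theta+2/R)\,|\tau-\tau'|_w .
\]
The coefficient is at most $\gamma_i$, which completes the induction. \hfill$\blacksquare$

\section{Proof of Lemma \ref{drift}}\label{appC}

Put $s=\mu(\sigma)$ and $y=x/(1-\delta)\in\C$. Fix a probability vector $\nu$, and define
\[
\varphi_K=\frac{\nu(K)}{w(K)},\quad
\varphi_l^-=\min_{K\ni l}\varphi_K,\quad
\varphi_l^+=\max_{K\ni l}\varphi_K .
\]

\emph{Comparing schedules.} Take a schedule $\sigma'$ and a threshold $\theta>0$. Form a third schedule that follows $\sigma'$ on groups with $\varphi_K>\theta$ and follows $\sigma$ on the others. It gives link $l$ service $\mu_l(\sigma')$ if $\varphi_l^->\theta$, and service $s_l$ if $\varphi_l^+\le\theta$. All other links get nonnegative service. By \eqref{stable},
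\[
\sum_{l:\,\varphi_l^->\theta}w_l\mu_l(\sigma')\le
\sum_{l:\,\varphi_l^+>\theta}w_ls_l+\gamma\sum_{K:\,\varphi_K>\theta}w(K).
\]
Integrate over $\theta$, and average over a random $\sigma'$ with $E[\mu(\sigma')]\ge y$. Since $\sum_K\nu(K)=r$, we obtain
\begin{equation}\label{compare}
\sum_lw_l(\varphi_l^-y_l-\varphi_l^+s_l)\le\gamma r .
\end{equation}

\emph{The entropy penalty.} Let $g(p,a)=p\ln(p/a)-p+a$, with $g(0,a)=a$. For every real $\lambda$,
\begin{equation}\label{fenchel}
g(p,a)\ge p\lambda-a(e^\lambda-1).
\end{equation}
In particular, $g\ge0$. Define
\[
D=\sum_K\sum_{l\in K}g(\nu_l,w_l\varphi_K).
\]
The linear terms of $g$ cancel within each group. Hence, by \eqref{weight},
\begin{align}
z\cdot\nu+H(\nu)+D&=\sum_l\nu_l\Big[z_l+\sum_{K\ni l}\ln\frac{w(K)}{w_l}\Big]\notag\\
&\le\Phi(z)+\alpha .\label{identity}
\end{align}

Since $r\ge2$, each link $l$ has two different groups attaining $\varphi_l^-$ and $\varphi_l^+$. Apply \eqref{fenchel} to the first with $\lambda=\ln(1+\delta y_l)$, and to the second with $\lambda=\ln(1-\delta s_l)$. Drop the other terms of $D$. Summing over $l$ and using \eqref{compare} gives
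\[
D+\delta\gamma r\ge\sum_l\nu_l\big[\ln(1+\delta y_l)+\ln(1-\delta s_l)\big].
\]

Put $\beta=-\ln(1-\delta)\ge\delta$. As $y_l,s_l\in[0,1]$, concavity bounds the bracket below by $y_l\ln(1+\delta)-\beta s_l$. Also,
\[
\ln(1+\delta)\ge\delta-\delta^2/2\ge(1-\delta)\beta .
\]
Therefore $D+\delta\gamma r\ge\beta\,\nu\cdot(x-s)$. The left side is nonnegative, so this remains true with $\delta$ in place of $\beta$. Combining it with \eqref{identity}, we get
\[
\big(z+\delta(x-s)\big)\cdot\nu+H(\nu)\le\Phi(z)+\alpha+\delta\gamma r .
\]
Maximizing over $\nu$ proves the lemma. \hfill$\blacksquare$

\end{document}
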